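# LABEL EFFECTS IN NETWORK-BASED LOGISTIC REGRESSION WITH AN UNKNOWN SIMILARITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the network-based logistic regression (NLR) model, a link depends on the class labels of two nodes and on a specified similarity between their predictors. The label coefficients sort networks into four scenarios. We ask whether the scenario can be learned when the similarity is unknown and the predictors are unobserved. We assume that the nodes are i.i.d., that the label effects and the (possibly asymmetric) similarity are bounded, and that the class probabilities stay away from zero and one. No smoothness, rank, or dimension condition is imposed. One labeled network then suffices, even at bounded expected degree. With $n$ nodes and expected degree of order $d\in[1,n]$, the contrasts that define the scenarios have minimax error of exact order $\log(2+d^{-1}\log n)/\log n+d/n$. For the interaction between the two labels, the minimax error is $d^{-1/2}+d/n$ up to logarithmic factors, and it is $O\{(\log\log n/\log n)^{3/2}\}$ at bounded degree.

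*Key words and phrases:* Latent homophily, logistic regression, minimax rate, sparse network.

## 1. Introduction

Class labels and network links are often observed together. Zhang et al. (2020) describe them by the network-based logistic regression (NLR) model. Predictors generate labels, and the log-odds of a link is the sum of a similarity between predictors and a coefficient for the pair of labels. These coefficients define four scenarios: pure similarity, homophily, heterophily, and core-periphery. From a fit of the model, the authors conclude that a Sina Weibo network is of the last type.

That conclusion rests on one similarity, computed from five recorded predictors. An omitted trait that affects both labels and links can make a pure similarity model look like any of the other three scenarios. Such latent homophily is a familiar obstacle in network studies (Shalizi and Thomas (2011)). It is therefore natural to ask whether the scenario can be recovered when nothing is known about the predictors or the form of the similarity.

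Existing work restricts the latent structure. Graham (2017) and Jochmans (2018) allow additive node effects. Mele et al. (2021) allow finitely many latent blocks in a network of growing degree. The closest work is Zeleneev (2026), who allows an unknown function of latent traits under a weak smoothness condition and matches nodes with similar traits. Matching requires a consistent estimate of the distance between two nodes, which is unavailable when each node has boundedly many links. Yet Zhang et al. (2020) regard bounded degree as the realistic case.

We use a different feature of the NLR model: the labels are random given the predictors. We show that if the class probabilities are bounded away from zero and one, and the similarity and label effects are bounded, then the scenario can be recovered from labels and links alone. This holds from bounded degree up to dense networks. We determine, up to constants, the smallest detectable effect and the minimax error of each defining contrast. The interaction, whose sign separates homophily from heterophily, is easier to estimate at every sparsity level considered by Zhang et al. (2020). We determine its minimax error up to logarithmic factors. To our knowledge, even consistency at bounded degree is new for an unknown similarity of unrestricted rank.

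Section 2 gives the model, the estimators, and the two theorems. Section 3 lists what remains open. The proofs are in the Appendix.

## 2. The NLR Model with an Unknown Similarity

### 2.1. Model and notation

Fix $L>0$ and $\eta\in(0,1/2)$. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., where $Y_i\in\{0,1\}$ and $X_i$ takes values in an arbitrary measurable space. Assume the overlap condition
$$\eta\le p(x)=P(Y_i=1\mid X_i=x)\le 1-\eta. \tag{2.1}$$
Write $\mathbb X=(X_i)$ and $\mathbb Y=(Y_i)$. Let $A=(a_{ij})$, where $a_{ij}=1$ if node $i$ follows node $j$, and $a_{ii}=0$. Given $(\mathbb X,\mathbb Y)$, the links are independent, with probabilities $\pi_{ij}$ satisfying
$$\operatorname{logit}\pi_{ij}=s(X_i,X_j)+\omega_{Y_iY_j},\qquad \omega_{yl}=c_{yl}+\log\rho,\qquad |s|\le L,\quad |c_{yl}|\le L. \tag{2.2}$$
Here $s$ is measurable and need not be symmetric. We take $\rho=d/n$ with $1\le d\le n$, so the expected degree is of order $d$.

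The NLR model is the case $\operatorname{logit}p(x)=x^\top\beta$, $s(X_i,X_j)=\phi s_{ij}$ for a given similarity $s_{ij}$, and $d=n^{1-\gamma}$. It satisfies (2.1) when the predictors are bounded.

Define the contrasts
$$\delta_1=\omega_{11}-\omega_{01},\quad \delta_2=\omega_{11}-\omega_{10},\quad \delta_3=\omega_{10}-\omega_{00},\quad \delta_4=\omega_{01}-\omega_{00},$$
and the interaction $J=\delta_1-\delta_3=\delta_2-\delta_4$. The scenarios of Zhang et al. (2020) are the following sign patterns.

| Scenario | Signs of $(\delta_1,\delta_2,\delta_3,\delta_4)$ |
|---|---|
| 1. Similarity model | $(0,0,0,0)$ |
| 2. Homophily | $(+,+,-,-)$ |
| 3. Heterophily | $(-,-,+,+)$ |
| 4. Core-periphery | $(+,+,+,+)$ |

Link densities between classes do not determine the scenario. For example, in Scenario 1 let $X_i$ be a fair sign, $p(x)=(2+x)/4$, and $y_i=2Y_i-1$. If $e^{s(x,x')}=1\pm xx'/2$, the densities are proportional to $1\pm y_iy_j/8$ as $\rho\to0$. If $e^{s(x,x')}=(1+x/2)(1+x'/2)$, they are proportional to $(1+y_i/4)(1+y_j/4)$. These imitate Scenarios 2, 3, and 4.

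Only $(A,\mathbb Y)$ is observed, and $d$, $L$, and $\eta$ are known. For a parameter $\vartheta$, the minimax error is
$$R_n(\vartheta)=\inf_{\hat\vartheta}\sup E|\hat\vartheta-\vartheta|,$$
where the supremum is over all models satisfying (2.1) and (2.2). Put
$$b_n=2+d^{-1}\log n,\qquad r_n=\frac{\log b_n}{\log n}.$$
Throughout, $C$ is a large constant and $\kappa$ a sufficiently small positive constant. They depend only on $(L,\eta)$, as do the constants in $O(\cdot)$. The value of $C$ may change from line to line, while $\kappa$ is fixed within each construction.

### 2.2. Estimation of the label effects

We use three estimators. Each is set to zero when undefined and is truncated to $[-4L,4L]$. Write $(x)_k=x(x-1)\cdots(x-k+1)$.

**ESTIMATOR 1. (STARS)** By (2.1), the predictor values that produce the most links occur in both classes. High moments of the degree therefore differ between the classes mainly through the label effect. This resembles identification at infinity (Chamberlain (1986)). Let $k=\lfloor\kappa/r_n\rfloor$ and
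$$D_{il}=\sum_{j\ne i}a_{ij}I(Y_j=l),\qquad U_{yl}=\sum_i I(Y_i=y)(D_{il})_k .$$
Set $\hat\delta_1=k^{-1}\log(U_{11}/U_{01})$ and $\hat\delta_3=k^{-1}\log(U_{10}/U_{00})$. The same formulas applied to $A^\top$ give $\hat\delta_2$ and $\hat\delta_4$.

**ESTIMATOR 2. (BALANCING)** Let $A_{yl}$ be the block of links from class $y$ to class $l$. We weight the nodes of class 0 so that, for followers in class 0, they imitate class 1. We then check the imitation on followers in class 1. With $\tau=d^{1/2}+d\rho$, set
$$\hat g=\arg\min_g\big\{\|A_{00}g-A_{01}\mathbf 1\|^2+\tau^2\|g\|^2\big\},\qquad 
\hat J=\log\frac{\mathbf 1^\top A_{11}\mathbf 1}{\mathbf 1^\top A_{10}\hat g}.$$
This adapts the regularized weights used for panel data by Arkhangelsky et al. (2021) and Imbens, Kallus and Mao (2021).

**ESTIMATOR 3. (ZIGZAGS)** At small degree, we use long paths instead. Let $S_j$ count the sequences of distinct nodes $i_0,\dots,i_{2j+1}$ with labels $1,0,\dots,0,1$, in which every node of even index follows its neighbors in the sequence. Put $\hat m_j=S_j/\{(n)_{2j+2}\rho^{2j+1}\}$.

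For this estimator, let $k=\lfloor\kappa\log n/\log\log n\rfloor$ and $B=e^{4L}/\eta^2$. Consider all vectors $(m_0,\dots,m_{3k})$ of the form
$$m_j=\sum_{i\ge1}w_i\sigma_i^{2j+1},\qquad \sigma_i\ge0,\quad \sum_i\sigma_i^2\le B^2,\quad \sum_i|w_i|\le B. \tag{2.3}$$
From a countable dense set of them, choose $\tilde m$ to minimize $\max_{1\le j\le 3k}|\tilde m_j-\hat m_j|$ to within $1/n$. Set $\tilde J=\log(\hat m_0/\tilde m_0)$. Thus the number of links inside class 1 is compared with its extrapolation from longer paths.

### 2.3. Asymptotic results

Both theorems hold for all $n\ge n_0(L,\eta)$ and all $1\le d\le n$.

**Theorem 1.** *Consider the models satisfying (2.1) and (2.2).*

*(1) Thresholding $\hat\delta_1,\dots,\hat\delta_4$ recovers all four signs, including zeros, with probability at least $1-Cn^{-1/2}$, provided every nonzero $|\delta_j|$ is at least $Cr_n$. Conversely, there are a model in Scenario 1 and a model in Scenario 4 with $\min_j\delta_j\ge r_n/C$ whose laws of $(A,\mathbb Y)$ are within $1/n$ in total variation.*

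*(2) For $1\le j\le4$,*
$$C^{-1}(r_n+d/n)\le R_n(\delta_j)\le C(r_n+d/n).$$

Appendix A contains the proof. The next theorem, proved in Appendices B and C, shows that $J=\delta_1-\delta_3$ can be much easier to estimate than either of its terms.

**Theorem 2.** *Over the models satisfying (2.1) and (2.2),*
$$\frac1C\left\{\frac{1}{\sqrt d\,(\log n)^8}+\frac dn\right\}\le R_n(J)\le C\left[\min\left\{\frac1{\sqrt d},\Big(\frac{\log\log n}{\log n}\Big)^{3/2}\right\}+\frac dn\right].$$

For $d=n^{1-\gamma}$, the theorems have the following consequences.

CASE I. ($\gamma=1$) Each $\delta_j$ has minimax error of exact order $\log\log n/\log n$. The error for $J$ is of strictly smaller order, but it is not polynomially small in $n$.

CASE II. ($0<\gamma<1$) Each $\delta_j$ has minimax error of exact order $1/\log n$, whatever the value of $\gamma$. In contrast,
$$R_n(J)=n^{-\min\{\gamma,(1-\gamma)/2\}+o(1)}.$$
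The best exponent occurs at $\gamma=1/3$, and denser networks give a larger worst-case error. When $d$ is of order $n$, the signs are still recoverable, but none of the five parameters has a uniformly consistent estimator.

**Remark 1.** The term $d/n$ reflects the attenuation of logistic coefficients by omitted variables (Gail, Wieand and Piantadosi (1984)). Its lower bound uses an asymmetric $s$. The lower bound $r_n$, and the lower bound $d^{-1/2}(\log n)^{-8}$ for $d\le n^{2/3}$, are proved with symmetric $s$.

**Remark 2.** The minimax bounds are unchanged if the $X_i$ are observed and known to be uniform on $[0,1]$. The argument is in the spirit of Shah and Peters (2020). Given a model, cut $[0,1]$ into $n^3$ equal cells and attach an independent draw of its predictor to each cell. This gives a random model with the same $\omega$. Except with probability $1/n$, the nodes fall in distinct cells. On that event, after averaging over the draws, $(A,\mathbb Y)$ has its original law and is independent of the observed predictors. Hence every two-point comparison in the Appendix still applies.

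## 3. Conclusion

Under overlap and boundedness, the scenarios of the NLR model can be told apart without a specified similarity and without predictors. The cost depends on the question. Separating core-periphery from pure similarity requires effects of order at least $1/\log n$ in the worst case, at every density. The interaction can be estimated at a polynomial rate whenever $0<\gamma<1$.

Three questions remain open. First, Theorem 2 leaves the logarithmic factor for $J$ undetermined. Second, when $s$ is known to be symmetric, reciprocated links might reduce the term $d/n$. Lastly, (2.1) excludes logistic regression with Gaussian predictors, and the rates under weaker overlap are unknown to us. Our results are asymptotic, and we make no claim about finite-sample performance or the computational cost of Estimator 3.

## Appendix

By (2.2), $\rho/C\le\pi_{ij}\le C\rho$ and
$$\pi_{ij}=\rho\exp\{s(X_i,X_j)+c_{Y_iY_j}\}+O(\rho^2). \tag{A.1}$$
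All lower bounds use Le Cam's two-point inequality. If two laws are within $1/2$ in total variation and their values of $\vartheta$ differ by $\Delta$, then $R_n(\vartheta)\ge\Delta/4$. Either law may be a mixture of models that share one value of $\vartheta$.

### Appendix A: Proof of Theorem 1

Steps 1 and 2 give the upper bounds, and Steps 3 and 4 give the lower bounds.

STEP 1. We show that the star counts concentrate. Fix $l$, and let $\pi^{yl}(x,x')$ be the link probability for predictors $(x,x')$ and labels $(y,l)$. Define
$$\lambda_y(x)=\rho^{-1}E\{I(Y_2=l)\pi^{yl}(x,X_2)\}\in[C^{-1},C],\qquad M_y=E\{I(Y_1=y)\lambda_y(X_1)^k\}.$$
Let $\Lambda_i=\sum_{j\ne i}\pi_{ij}I(Y_j=l)$. By Hoeffding's inequality, with probability at least $1-1/n$,
$$\Lambda_i=d\lambda_{Y_i}(X_i)\{1+O(n^{-1/3})\}\quad\text{for all }i.$$
Condition on $(\mathbb X,\mathbb Y)$ in this event. The $D_{il}$ are then independent sums of Bernoulli variables, and $\max_j\pi_{ij}\le C\Lambda_i/n$. Hence
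$$(1-Ck^2/n)\Lambda_i^k\le E(D_{il})_k\le\Lambda_i^k,$$
$$E\{(D_{il})_k\}^2=\sum_{j=0}^k\binom kj^2j!\,E(D_{il})_{2k-j}\le\Lambda_i^{2k}(1+k/\Lambda_i)^k .$$
Thus $U_{yl}/(nd^k)$ has conditional variance at most $n^{-1}\{C(1+k/d)\}^k$. Its conditional mean is $1+o(1)$ times $n^{-1}\sum_iI(Y_i=y)\lambda_y(X_i)^k$. Unconditionally, this last average has mean $M_y\ge C^{-k}$ and variance at most $C^k/n$.

For $\kappa\le\log2$ we have $k\le\log n$. Both variances, divided by $M_y^2$, are then at most $n^{-1}b_n^{Ck}\le n^{-1+C\kappa}$, with $C$ free of $\kappa$. For small $\kappa$, Chebyshev's inequality gives
$$1/2\le U_{yl}/(nd^kM_y)\le2 \tag{A.2}$$
with probability $1-O(n^{-1/2})$.

STEP 2. Let $\delta=c_{1l}-c_{0l}$, and let $\mathcal I$ be the interval with endpoints $\delta$ and $\delta/(1+\rho e^{2L})$. The derivative of $\log\pi$ with respect to $\operatorname{logit}\pi$ is $1-\pi$, which lies between $1/(1+\rho e^{2L})$ and 1. Therefore $\log\{\lambda_1(x)/\lambda_0(x)\}\in\mathcal I$ for every $x$.

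By (2.1), $k^{-1}\log(M_1/M_0)$ is within $k^{-1}\log(1/\eta)$ of $\mathcal I$. By (A.2), with probability $1-O(n^{-1/2})$ the estimator is within $C_0r_n$ of $\mathcal I$, for a constant $C_0$. Since $\mathcal I$ has length $O(\rho)$, the upper bound in (2) follows. Thresholding at $C_0r_n$ gives the correct sign if $\delta=0$ or $|\delta|>2C_0(1+e^{2L})r_n$. Transposing $A$ handles $\delta_2$ and $\delta_4$.

STEP 3. We construct the two models in (1). The method is moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), here under the constraint (2.1).

Let $\alpha=\min(L,1)/2$, and let $H$ have density $h(x)\propto e^{-\zeta|x|}$ on $[-\alpha,\alpha]$. The parameter $\zeta$, chosen below, is of order $1/r_n$. Put $t=\kappa/\zeta$. In both models, $Y_i$ is a fair coin and $s(x,x')=x+x'$.

In the first model, $c_{yl}=0$ and $X_i\sim H$ independently of $Y_i$. In the second, $c_{yl}=t(y+l)$, so every $\delta_j$ equals $t$. There $X_i$ has density $h$ given $Y_i=0$ and density $wh$ given $Y_i=1$. Condition (2.1) holds if $|w-1|\le\epsilon_0=(1-2\eta)/(1-\eta)$.

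In both models $\operatorname{logit}\pi_{ij}=\log\rho+T_i+T_j$, where $T_i=X_i$ in the first and $T_i=X_i+tY_i$ in the second. Note that $|T_i|\le1$. It remains to choose $w$ so that the two laws of $T_i$ given $Y_i=1$ cannot be distinguished.

*Suppose $d>\log n$.* Take $\zeta=4\alpha^{-1}\log n$. Let $w(x)=h(x+t)/h(x)$ for $x\le\alpha-t$, and $w(x)=1$ otherwise. By the symmetry of $h$, $wh$ is a density, and $|w-1|\le e^\kappa-1\le\epsilon_0$. The two laws of $T_i$ differ in total variation by at most $H((\alpha-t,\alpha])\le e^\kappa n^{-4}$. Summing over $i$ proves the claim.

*Suppose $d\le\log n$.* Now let $k=\lceil164/r_n\rceil$, and let $\mathcal Q$ be the space of polynomials in $e^x$ of degree at most $k$. Expanding in the Legendre polynomials of $[e^{-\alpha/2},e^{\alpha/2}]$ shows that, for a constant $C_1>1$,
$$\sup_{|x|\le2\alpha}|q(x)|\le C_1^k\int_{-\alpha/2}^{\alpha/2}|q|\,dx\le \frac{C_1^ke^{\zeta\alpha/2}}{h(0)}\int|q|\,dH,\qquad q\in\mathcal Q .$$
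Take $\zeta=2\alpha^{-1}k\log C_1$. On $[-\alpha,\alpha-t]$ we have $|h(x+t)-h(x)|\le(e^\kappa-1)h(x)$. On the two adjacent intervals of length $t$, this difference is at most $h(0)e^{\kappa-\zeta\alpha}$. Consequently,
$$\Big|\int\{q(x-t)-q(x)\}\,dH\Big|\le(e^\kappa-1+2te^\kappa)\int|q|\,dH\le\epsilon_0\int|q|\,dH .$$
By the Hahn–Banach theorem, there is $w$ with $|w-1|\le\epsilon_0$ and $\int qw\,dH=\int q(x-t)\,dH$ for all $q\in\mathcal Q$. The space $\mathcal Q$ contains the constants and is translation invariant. Hence $wh$ is a density, and the first $k$ moments of $e^{T_i}$ given $Y_i=1$ agree in the two models.

Condition on $\mathbb Y$, and pass between the models by changing the law of one $T_i$ at a time. Given the other $T_j$, only the $2(n-1)$ links at node $i$ depend on $z=e^{T_i}$. Their law is
$$P_z(a)=\prod_f\frac{(zx_f)^{a_f}}{1+zx_f},\qquad 0<x_f\le3\rho .$$
For complex $|z|\le3b_n$ we have $|z|x_f\le27n^{-1}\log n\le1/2$, so
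$$\sum_a|P_z(a)|\le\prod_f\frac{1+|z|x_f}{1-|z|x_f}\le\exp\Big(3\sum_f|z|x_f\Big)\le n^{162}.$$
By Cauchy's formula, the $j$th Taylor coefficient of $P_z$ at zero has $\ell_1$ norm at most $n^{162}(3b_n)^{-j}$. The terms with $j\le k$ cancel between the models, and $e^{T_i}\le3$. One change therefore costs at most $n^{162}\sum_{j>k}b_n^{-j}\le n^{-2}$, and all changes together cost at most $1/n$. This proves the converse in (1) and gives $R_n(\delta_j)\ge r_n/C$.

STEP 4. We prove $R_n(\vartheta)\ge\rho/C$ for each $\vartheta\in\{\delta_1,\dots,\delta_4,J\}$. Set one coefficient $c_{yl}$ that appears in $\vartheta$ to $L/2$, and the other three to zero. Let $p=1/2$, let $X_i$ be uniform on $\{1,\dots,n^3\}$, and draw all values $s(x,x')$ independently and uniformly from $\{\pm L/2\}$.

Except with probability $1/n$, the $X_i$ are distinct. After averaging over $s$, the links are then independent given $\mathbb Y$. With $b=\cosh(L/2)$ and $x=\rho e^{c_{yl}}$, a link from class $y$ to class $l$ has odds $x(b+x)/(1+bx)$. This is the law of the model with $s=0$ and coefficients
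$$c_{yl}+F(\rho e^{c_{yl}}),\qquad F(x)=\log\frac{b+x}{1+bx}.$$
That model is admissible because $|F|\le\log b\le L/2$. The two values of $\vartheta$ differ by $|F(\rho e^{L/2})-F(\rho)|$. This is at least $\rho/C$, since $F'(x)=(1-b^2)/\{(b+x)(1+bx)\}$. Theorem 1 follows. ∎

### Appendix B: Proof of the Upper Bound in Theorem 2

Define the bounded functions
$$g(x)=e^{\delta_4}\frac{p(x)}{1-p(x)},\qquad h(x)=e^{\delta_3}\frac{p(x)}{1-p(x)}.$$

STEP 1. We analyze $\hat J$. In this step, $g$ and $h$ also denote the vectors of their values on the nodes of class 0. Put
$$e_1=A_{00}g-A_{01}\mathbf 1,\qquad e_2=A_{00}^\top h-A_{10}^\top\mathbf 1,\qquad e_3=A_{10}g-e^{-J}A_{11}\mathbf 1 .$$
Given $(X_i,Y_i)$, the coordinate of any of these vectors at node $i$ is a sum of $n-1$ i.i.d. terms with second moment $O(\rho)$. Each term has mean $O(\rho^2)$, by (A.1) and the respective identities
$$(1-p)ge^{c_{00}}=pe^{c_{01}},\qquad (1-p)he^{c_{00}}=pe^{c_{10}},\qquad (1-p)ge^{c_{10}}=pe^{c_{11}-J}.$$
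Hence $E\|e_j\|^2\le Cn\tau^2$ for $j=1,2,3$.

By the definition of $\hat g$, both $\|A_{00}\hat g-A_{01}\mathbf 1\|$ and $\tau\|\hat g\|$ are at most $\|e_1\|+\tau\|g\|$. Thus $E\|A_{00}(\hat g-g)\|^2\le Cn\tau^2$ and $E\|\hat g-g\|^2\le Cn$. With $N=\mathbf 1^\top A_{11}\mathbf 1$, write
$$W=\mathbf 1^\top A_{10}\hat g-e^{-J}N=h^\top A_{00}(\hat g-g)-e_2^\top(\hat g-g)+\mathbf 1^\top e_3 .$$
The Cauchy–Schwarz inequality gives $E|W|\le Cn\tau$.

Chebyshev's inequality, applied to the size of class 1 and then to $N$ given $(\mathbb X,\mathbb Y)$, shows that $N\ge nd/C$ except with probability $O(1/n)$. On that event, $|\hat J-J|\le C|W|/(nd)$. Indeed, this follows from the mean value theorem when $|W|/(nd)$ is small, and from truncation otherwise. Therefore $E|\hat J-J|\le C(d^{-1/2}+\rho)$.

STEP 2. We compute the moments of the zigzag counts, with $k$ as in Estimator 3. By Step 1, we may assume $d\le n^{1/2}$. Let $\mu(dx)=\{1-p(x)\}P(X_1\in dx)$. Let $T$ be the operator on $L^2(\mu)$ with kernel $\exp\{s(x,x')+c_{00}\}$, and put
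$$m_j=\langle h,T(T^*T)^jg\rangle .$$
The Hilbert–Schmidt norm of $T$ and the product $\|g\|\|h\|$ are at most $B$. The singular value decomposition of $T$ therefore puts $(m_j)$ in the form (2.3). Also, $C^{-1}\le m_0\le C$.

Write $m_j$ as an integral along a zigzag. The factors $h$ and $g$ convert the two end nodes to class 1. By (A.1) and the three identities in Step 1,
$$E\hat m_j=m_j+O(C^j\rho)\quad(j\ge1),\qquad E\hat m_0=e^Jm_0+O(\rho).$$

Let $\ell=2j+2$. Two sequences with no common node contribute independently to $S_j$. There are at most $\ell^{2v}n^{2\ell-v}$ pairs of sequences with $v\ge1$ common nodes, and such a pair shares at most $v-1$ links. Hence
$$\operatorname{var}(\hat m_j)\le C^\ell\sum_{v=1}^\ell\ell^{2v}n^{-v}\rho^{1-v}\le(C\ell)^{2\ell+1}/n,$$
because $n\rho\ge1$. It follows that $E|\hat m_0-e^Jm_0|\le Cn^{-1/2}$ and, by the choice of $\tilde m$,
$$E\max_{1\le j\le3k}|\tilde m_j-m_j|\le(Ck)^{Ck}n^{-1/2}. \tag{B.1}$$

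STEP 3. We extrapolate to $j=0$, using a polynomial of the kind found in the analysis of conjugate gradients (Hanke (1995)). Let $\xi=Bk^{-1/2}$. The representations (2.3) of $m$ and $\tilde m$ together contain at most $2k$ values $\sigma>\xi$. With $\mathcal T_{2k+1}$ the Chebyshev polynomial, define
$$q(x)=\frac{(-1)^k\xi}{2k+1}\,\mathcal T_{2k+1}(x/\xi)\prod_{\sigma>\xi}\Big(1-\frac{x^2}{\sigma^2}\Big)=x+\sum_{j=1}^{3k}q_jx^{2j+1}.$$
Then $\sum_j|q_j|\le(Ck)^{Ck}$. Moreover, $|q|\le\xi/(2k+1)$ on $[0,\xi]$, and $q$ vanishes at each $\sigma>\xi$. Thus
$$\Big|m_0+\sum_{j\ge1}q_jm_j\Big|=\Big|\sum_iw_iq(\sigma_i)\Big|\le Ck^{-3/2},$$
and the same bound holds for $\tilde m$. Subtracting and using (B.1) gives
$$E|\tilde m_0-m_0|\le Ck^{-3/2}+(Ck)^{Ck}n^{-1/2}.$$
For small $\kappa$, the last term is at most $n^{-1/4}$. By truncation, $|\tilde J-J|\le C(|\tilde m_0-m_0|+|\hat m_0-e^Jm_0|)$. Hence $E|\tilde J-J|\le Ck^{-3/2}$. ∎

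### Appendix C: Proof of the Lower Bound in Theorem 2

Step 4 of Appendix A supplies the term $d/n$. We may therefore assume $d\le n^{2/3}$, so that $\rho\le d^{-1/2}$.

We attach chains of latent variables to each label and build two laws that differ only at the far ends of the chains. A single chain is modeled on the worst-case quadratic in Nesterov (2004). Several chains are combined so that a shift by the labels becomes multiplicative, as (2.2) requires.

STEP 1. We define two auxiliary laws. Put
$$K=\lceil\log n\rceil,\quad b=\frac{\kappa}{K^3},\quad \epsilon=\frac{\kappa}{K\sqrt d},\quad u=\frac{\epsilon b^2}{K+1},\quad \theta=\frac{16\kappa}{\sqrt d}.$$
Let $y_i=2Y_i-1$ be fair signs. Independently, let $\xi_{i\ell m}$, $1\le\ell,m\le K$, be i.i.d. with density $Ke^{-2K|x|}$. We call $\ell$ the chain and $m$ the level. Set $\xi_{i\ell0}=by_i$ and $\xi_{i\ell,K+1}=0$. For $t\in\{0,1\}$, define $x^t_{ij}\in\mathbb R^K$ by
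$$x^t_{ij\ell}=\epsilon\sum_{m=0}^{K-1+t}(\xi_{i\ell,m+1}-\xi_{i\ell m})(\xi_{j\ell,m+1}-\xi_{j\ell m}). \tag{C.1}$$
Define also
$$\Phi(x)=\sum_{S\subseteq\{1,\dots,K\}}\frac{(K-|S|)!}{K!}\prod_{\ell\in S}x_\ell .$$
Comparing coefficients gives
$$\Phi(v\mathbf 1)=\sum_{j=0}^K\frac{v^j}{j!},\qquad \sum_\ell\frac{\partial\Phi}{\partial x_\ell}=\Phi-\frac{x_1\cdots x_K}{K!}. \tag{C.2}$$

Let $\mathcal E$ be the event that all $|\xi_{i\ell m}|\le1$. Then $P(\mathcal E^c)\le K^2/n$. On $\mathcal E$, we have $|x^t_{ij\ell}|\le\theta/2$ and $|\Phi(x^t_{ij})-1|\le e^{\theta/2}-1\le\theta\le1/2$. Let $Q_t$ be the law of $(A,\mathbb Y)$ when we condition on $\mathcal E$ and draw the links independently with probabilities $\rho\Phi(x^t_{ij})$.

STEP 2. We show that $Q_t$ is close to an admissible model $P_t$. Without conditioning on $\mathcal E$, take the predictor $X_i$ to have coordinates
$$X_{i\ell m}=\xi_{i\ell m}-by_i\{1-tm/(K+1)\},\qquad 1\le\ell,m\le K,$$
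and set $X_{i\ell0}=X_{i\ell,K+1}=0$. The log-ratio of its densities given $y_i=\pm1$ is at most $2K\cdot2b\cdot K^2=4\kappa$ in absolute value. Hence (2.1) holds.

Let $z_{ij}$ be (C.1) with $X$ in place of $\xi$. For $t=0$, the increments are unchanged. For $t=1$, each increment of $\xi$ is the increment of $X$ minus $by_i/(K+1)$, and the increments of $X$ sum to zero. Therefore
$$x^t_{ij}=z_{ij}+tu\,y_iy_j\mathbf 1 .$$

In $P_t$, let $s(X_i,X_j)=\operatorname{logit}\{\rho\Phi(z_{ij})\}-\log\rho$ when this is defined and lies in $[-L,L]$, and let $s=0$ otherwise. For small $\kappa$, the first case always applies on $\mathcal E$. Set $c_{Y_iY_j}=t(1+\rho)u\,y_iy_j$. Then $J=0$ under $P_0$, and $J=4(1+\rho)u$ under $P_1$.

On $\mathcal E$, the link probabilities of $P_0$ and $Q_0$ agree. For $t=1$, (C.2) gives
$$\frac{\partial}{\partial v}\{e^{-v}\Phi(z_{ij}+v\mathbf 1)\}=-\frac{e^{-v}}{K!}\prod_\ell(z_{ij\ell}+v).$$
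Since $K!\ge n^2$ for large $n$, we get $\Phi(z_{ij}+v\mathbf 1)=e^v\Phi(z_{ij})+O(n^{-2})$ for $|v|\le u$. In addition,
$$\frac{\partial}{\partial v}\operatorname{logit}\{\rho e^v\Phi(z_{ij})\}=\frac1{1-\rho e^v\Phi(z_{ij})}=1+\rho+O(\rho d^{-1/2}).$$
The log-odds under $P_1$ and $Q_1$ thus differ by $O(u\rho d^{-1/2}+n^{-2})=O(1/n)$. Given the labels and latent variables, the Kullback–Leibler divergence summed over all links is $O(n^2\cdot\rho\cdot n^{-2})=o(1)$. Hence $P_t$ and $Q_t$ are within $o(1)$ in total variation.

STEP 3. We reduce the comparison of $Q_0$ and $Q_1$ to the prediction of a sign. Multiplying out, without collecting terms, gives
$$\Phi(x^1_{ij})=1+\sum_\nu\beta_\nu v_\nu(i,j),\qquad \beta_\nu>0,\quad \sum_\nu\beta_\nu\le e^{(4K+1)\epsilon}-1\le\theta .$$
Up to sign, each $v_\nu$ is a product of factors $\xi_{i\ell m}\xi_{j\ell m'}$ with $0\le m,m'\le K$ and $|m-m'|\le1$. It has at most one factor from each chain. Call $\nu$ *terminal* if it uses the summand $m=K$ of (C.1), which is $\xi_{i\ell K}\xi_{j\ell K}$, in some chain. Deleting the terminal terms gives $\Phi(x^0_{ij})$.

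Let each ordered pair independently draw an index $\nu$ with probability $\beta_\nu/\theta$. With the remaining probability, it draws a nonterminal index with $v_\nu=0$. Drawing the link with probability $\rho(1+\theta v_\nu)$ produces $Q_1$. Using probability $\rho$ at the terminal pairs instead produces $Q_0$.

Reveal the indices and all $|\xi_{i\ell m}|$, which can only increase the divergence, and condition on these and on $\mathbb Y$. The signs of the $\xi_{i\ell m}$, $1\le m\le K$, remain independent and fair. Let $\chi_{ij}$ be the sign of the term drawn by $(i,j)$, with $\chi_{ij}=1$ for a zero term.

List the nonterminal pairs first. Their links have the same joint law under $Q_0$ and $Q_1$. For a terminal pair, $\chi_{ij}$ is a fair sign. Under $Q_1$, let $\bar\chi_{ij}$ be its conditional mean given the earlier links, and let $I_{ij}$ be its mutual information with them. The chain rule, the chi-squared bound on the divergence, and Pinsker's inequality give
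$$\mathrm{KL}(Q_1\|Q_0)\le E\sum_{\text{terminal}}2\rho\theta^2\bar\chi_{ij}^2\le4\rho\theta^2\,E\sum_{\text{terminal}}I_{ij}. \tag{C.3}$$

STEP 4. We bound $I_{ij}$ by the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We use the following inequality from Polyanskiy and Wu (2017). If $V\to\chi\to a$ is a Markov chain, $\chi$ is binary, and $P_\pm$ are the conditional laws of $a$, then
$$I(V;a)\le I(V;\chi)\sum_a\{P_+(a)^{1/2}-P_-(a)^{1/2}\}^2 .$$
For each of our links, the sum is at most $q=16\rho\theta^2$.

Replace the links, one at a time, by observations that reveal the sign $\chi$ of the pair with probability $q$ and reveal nothing otherwise. The inequality, applied conditionally on the other observations, shows that no replacement decreases the information about $\chi_{ij}$. Supply such an observation for every remaining ordered pair as well. Call a pair *open* if its sign is revealed. Let $\mathcal C$ be the component of $i$ in the graph of open pairs, ignoring directions.

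Fix a chain $\ell$ in which the term of $(i,j)$ has the factor $\xi_{i\ell K}\xi_{j\ell K}$. Suppose that $j\notin\mathcal C$ and that $\mathcal C$ has fewer than $K$ open pairs. Then, for some $0\le m<K$, no open pair of $\mathcal C$ has a factor in chain $\ell$ joining levels $m$ and $m+1$. Reverse the signs of $\xi_{i'\ell m'}$ for all $i'\in\mathcal C$ and $m'>m$. This preserves every revealed sign and reverses $\chi_{ij}$. Such a set of open pairs therefore carries no information about $\chi_{ij}$.

Choose $\kappa$ so that $2nq=32d\theta^2\le e^{-2}$. Counting paths gives
$$P(j\in\mathcal C)\le\sum_{v\ge1}n^{v-1}(2q)^v\le1/n .$$
If $\mathcal C$ has at least $K$ open pairs, then exploring at most $K$ of its nodes from $i$ finds $K$ open pairs in at most $2nK$ trials. This has probability at most
$$\binom{2nK}{K}q^K\le(2enq)^K\le1/n .$$
Hence $I_{ij}\le2/n$, and (C.3) yields $\mathrm{KL}(Q_1\|Q_0)\le8d\theta^2\le e^{-2}/4$.

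By Pinsker's inequality and Step 2, $P_0$ and $P_1$ are within $1/2$ in total variation for large $n$. Therefore $R_n(J)\ge u\ge C^{-1}d^{-1/2}(\log n)^{-8}$. ∎
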